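# Harmonic-Coupled Riccati Equations on Vertex-Transitive Networks: The Exact Error Order for Plants with Unit Spectral Radius and a Fixed Set of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic-coupled Riccati equations (HCREs) describe the steady state of consensus-on-information distributed filtering (CIDF). This paper asks how large their solution becomes when a fixed, collectively observable set of sensors serves a large network of relay nodes. The plant matrix is invertible with spectral radius one, and $m$ is the size of its largest Jordan block on the unit circle. The weighting matrix $\mathcal L$ is symmetric, irreducible and vertex-transitive, and its diagonal and nonzero entries are bounded below. We prove that the network averages of the HCRE solution and of the real mean-square error both have the exact order
$$\Big(\sum_{k\ge2}\mu_k^{-2m}\Big)^{1-\frac1{2m}},$$
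where $\mu_2,\dots,\mu_N$ are the nonzero eigenvalues of $I-\mathcal L$. The constants depend only on the plant, the sensor models and the weight floor. Amplifying the measurement information therefore cannot improve the order. On grids, the law has critical dimension $4m$, with a logarithmic correction in that dimension. On every network of the class, the error is at least a constant times the square of the error achieved by forwarding the measurements.

## I. Introduction

### A. Background

In many sensor networks only a few nodes observe the target, and the others learn about it from their neighbors. CIDF [2] suits this situation, since it is stable with one exchange per sampling instant and needs no local observability. The information-weighted consensus filter (ICF) [3] and the hybrid filter of [4] modify CIDF by amplifying the measurement information.

Stability does not say whether a filter remains useful as the network grows. For linear consensus and for estimation from relative measurements, this is settled by scaling laws that depend on the dimension of the network [7], [8]. For CIDF the gains themselves solve a nonlinear equation over the whole network, and diagonalizing the weighting matrix does not decouple it.

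### B. Harmonic-Coupled Riccati Equations on Large Networks

The closest earlier work is that of Qian, Duan, Duan and Shi [1]. They introduced the HCREs
$$P_i=A\Big(\sum_{j=1}^N l_{ij}P_j^{-1}+\sum_{j=1}^N\nu_{ij}C_j^TR_j^{-1}C_j\Big)^{-1}A^T+Q,\tag{1}$$
and proved existence, uniqueness and convergence. They also expressed the real error covariance of the above filters through a discrete-time Lyapunov equation (DLE). The dependence on the weights, and the benefit of tuning them, were left for future work.

Hu *et al.* [5] extended the stability theory to time-varying and periodic systems. Yang *et al.* [6] treated HCREs with a corrected measurement covariance and studied the limit of many fusion steps. The covariance bounds in [2] and [5] lose a constant factor at each hop, so they are exponential in the distance to the sensors. To our knowledge, the order of growth with the network has not been determined for either (1) or the DLE.

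One special case has a known counterpart in probability. For a scalar plant with $A=1$, equation (1) away from the sensors is the generating-function recursion of a critical branching random walk with geometric offspring. Dimension four is critical for hitting points by such processes [9], [10] and for the associated semilinear elliptic equation [11]. That theory suggested our use of a second-moment bound and a capacity-type cutoff. It does not cover matrix equations or the real filtering error.

### C. Contributions

Throughout, the plant matrix is invertible with spectral radius one, and the sensors are fixed and collectively observable. The weights are symmetric, with diagonal and nonzero entries bounded below. Measurement information may be amplified by arbitrary factors of at least one.

1. On every such connected network, the HCRE solution and the real error are bounded above by an explicit spectral quantity (**Theorem 1**).
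2. On vertex-transitive networks, a matching lower bound holds for the real error at half of the nodes or more (**Theorem 2**). This gives the exact order, uniformly over the amplification factors (**Theorem 3**).
3. On vertex-transitive networks, the average error is at least of the order of the square of the error of measurement forwarding (**Theorem 4**). On tori and grids, the critical dimension is $4m$ (**Corollary 1**).

Section II formulates the problem. Section III proves the two bounds, and Section IV applies them. Section V gives examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The symbols $^*$ and $^\dagger$ denote the conjugate transpose and the pseudoinverse. For a sequence, $\nabla g_t=g_t-g_{t-1}$. The letter $c$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $A$, $Q$, the sensor models and the weight floor $\delta$ below. We write $a\asymp b$ if $a\le cb$ and $b\le ca$.

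## II. Preliminaries and Problem Formulation

### A. System Model

Consider
$$x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad i=1,\dots,N,$$
where $x_k\in\mathbb R^n$ and $N\ge2$. The noises are white, Gaussian and mutually uncorrelated, with covariances $Q>0$ and $R_i>0$. Let $C$ stack the $C_i$, and let $R=\operatorname{diag}(R_1,\dots,R_N)$.

A fixed list of $s$ sensor models $(C_o,R_o)$ is placed at $s$ arbitrary distinct nodes. Every other node is a relay with $C_i=0$. Node $i$ receives from node $j$ when the entry $l_{ij}$ of the stochastic matrix $\mathcal L$ is positive.

### B. Information Weighted Distributed Filtering

Put $S_i=\sum_j\nu_{ij}C_j^TR_j^{-1}C_j$. In the unified form of [1], the prior estimates obey
$$\begin{aligned}
\bar P_{i,k}&=\Big(S_i+\sum_jl_{ij}P_{j,k}^{-1}\Big)^{-1},\qquad P_{i,k+1}=A\bar P_{i,k}A^T+Q,\\
\hat x_{i,k+1}&=A\bar P_{i,k}\sum_j\big(l_{ij}P_{j,k}^{-1}\hat x_{j,k}+\nu_{ij}C_j^TR_j^{-1}y_{j,k}\big).
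\end{aligned}$$
CIDF has $\nu=\mathcal L$ and ICF has $\nu=N\mathcal L$. The hybrid filter multiplies $l_{ij}$ by node-dependent gains.

**Lemma 1** ([1, Lemma 5 and Section IV]). *Let $A$ be invertible, $(A,C)$ observable, and $\mathcal L,\nu$ primitive. Then $P_{i,k}$ converges to the unique positive definite solution of (1). Put*
$$Z_i=S_i+\sum_jl_{ij}P_j^{-1},\qquad \mathcal A_{ij}=l_{ij}AZ_i^{-1}P_j^{-1},\qquad \Gamma_{ij}=\nu_{ij}AZ_i^{-1}C_j^TR_j^{-1}.$$
*The block matrix $\mathcal A$ is Schur stable, and the covariance of the stacked errors $x_k-\hat x_{i,k}$ converges to the solution of*
$$\mathcal P=\mathcal A\mathcal P\mathcal A^T+\Gamma R\Gamma^T+\mathbf 1\mathbf 1^T\otimes Q.\tag{2}$$

Thus $P_i$ is the covariance that node $i$ reports, and the diagonal block $\mathcal P_{ii}$ is its real error covariance. Let $\mathcal P^\omega$ solve (2) with the term $\Gamma R\Gamma^T$ removed. This is the part due to process noise, and $\mathcal P_{ii}\ge\mathcal P^\omega_{ii}\ge Q$.

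### C. Problem Formulation

1. Which property of $\mathcal L$ determines the size of $P_i$ and $\mathcal P_{ii}$ in a large network with few sensors?
2. Can amplifying $\nu$ improve this size, and how does it compare with what the communication delays allow?

## III. Growth of the Solution to HCREs

**Assumption 1.** $A$ is invertible with spectral radius one, and $(A,C)$ is observable. The largest Jordan block with an eigenvalue of modulus one has size $m$.

**Assumption 2.** $\mathcal L$ is symmetric, stochastic and irreducible. Its diagonal entries and all its nonzero entries are at least $\delta>0$. The matrix $\nu$ has the same zero pattern as $\mathcal L$, and $\nu_{ij}\ge l_{ij}$.

**Assumption 3.** $\mathcal L$ is vertex-transitive: any node can be sent to any other by a permutation $\pi$ with $l_{\pi(i)\pi(j)}=l_{ij}$ for all $i,j$.

Assumption 1 covers the random-walk, constant-velocity and constant-acceleration models, with $m=1,2,3$. Assumption 3 covers rings, tori and all Cayley graphs with translation-invariant weights.

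Let $0=\mu_1<\mu_2\le\dots\le\mu_N$ be the eigenvalues of $I-\mathcal L$. Define two time scales by
$$\tau^{2m}=\sum_{k\ge2}\mu_k^{-2m},\qquad \tau_*^{2m}=N\max_i\big[((I-\mathcal L)^\dagger)^{2m}\big]_{ii}.$$
Then $\tau_*\ge\tau\ge1/2$, and $\tau_*=\tau$ under Assumption 3. Since $\mu_k\le2$,
$$N\le 2^{2m+1}\tau^{2m}.\tag{3}$$
We first represent $P_i$ and $\mathcal P_{ii}$ along a random walk. We then prove an upper bound of order $\tau_*^{2m-1}$ and, under Assumption 3, a lower bound of order $\tau^{2m-1}$.

### A. A Random-Walk Representation

Let $(i_t)$ be the Markov chain with transition matrix $\mathcal L$ and $i_0=i$. Let $\mathcal F_t$ be its history up to time $t$. Given $\xi\in\mathbb C^n$, define
$$\xi_0=\xi,\quad u_0=P_i\xi,\qquad u_{t+1}=Z_{i_t}^{-1}A^T\xi_t,\quad \xi_{t+1}=P_{i_{t+1}}^{-1}u_{t+1}.$$
Both $\xi_t$ and $u_{t+1}$ are $\mathcal F_t$-measurable. Equation (1) and the definition of $Z_i$ give
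$$u_t=Au_{t+1}+Q\xi_t,\tag{4}$$
$$A^T\xi_t=S_{i_t}u_{t+1}+\mathbb E[\xi_{t+1}\mid\mathcal F_t].\tag{5}$$

**Lemma 2.** *Under Assumptions 1 and 2,*
$$\sum_{t\ge0}\mathbb E\big[\xi_t^*Q\xi_t+u_{t+1}^*S_{i_t}u_{t+1}\big]\le\xi^*P_i\xi,\tag{6}$$
$$\xi^*\mathcal P^\omega_{ii}\xi=\sum_{t\ge0}\|Q^{1/2}\mathbb E\xi_t\|^2,\tag{7}$$
*and $\mathcal P_{ii}\le cP_i$.*

*Proof.* By (4) and (5),
$$\xi_t^*u_t=\xi_t^*Q\xi_t+u_{t+1}^*S_{i_t}u_{t+1}+\mathbb E[\xi_{t+1}^*u_{t+1}\mid\mathcal F_t].$$
Since $\xi_t^*u_t=\xi_t^*P_{i_t}\xi_t\ge0$, summation gives (6).

Let $e_i$ be the $i$-th unit vector of $\mathbb R^N$. By induction, the $j$-th block of $(\mathcal A^T)^t(e_i\otimes\xi)$ is $\mathbb E[1_{\{i_t=j\}}\xi_t]$. The series solution of (2) therefore gives (7), and also
$$\xi^*(\mathcal P_{ii}-\mathcal P_{ii}^\omega)\xi=\sum_{t\ge0}\|\mathbb E[\Delta_{i_t}Bu_{t+1}]\|^2.\tag{8}$$
Here $B$ stacks the $s$ matrices $R_o^{-1/2}C_o$, and $\Delta_j=\operatorname{diag}_o(\nu_{jo}I)$, so that $S_j=B^T\Delta_jB$.

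We use the Stewart–Todd theorem [12], [13]: if $B$ has full column rank, then $\|(B^T\Delta B)^{-1}B^T\Delta\|$ is bounded over all positive diagonal $\Delta$. Equivalently,
$$\|\Delta Bu\|\le c\|B^T\Delta Bu\|\quad\text{for all }u.$$
This form extends to any $B$ by restriction to its row space, and to $\Delta\ge0$ by continuity. Hence (8) is at most $c\sum_t\mathbb E\|S_{i_t}u_{t+1}\|^2$. By (5) and (6), this is at most $c\sum_t\mathbb E\|\xi_t\|^2\le c\,\xi^*P_i\xi$. $\square$

### B. The Upper Bound

**Lemma 3.** *Fix a finite set of numbers $\lambda$ of modulus one. Let $\eta_t=\sum_\lambda\lambda^{-t}p_\lambda(t)$, where the $p_\lambda$ are vector polynomials of degree less than $m$. For all sufficiently large integers $K$,*
$$\max_{0\le t\le3K}\|\eta_t\|\le\frac cK\sum_{2K<t\le3K}\|\eta_t\|.$$
*The threshold for $K$ and the constant depend only on the set and on $m$.*

*Proof.* Expand $\eta_t$ in the sequences $\lambda^{-t}(t/K)^a$, $0\le a<m$. Consider their Gram matrix for the average over $2K<t\le3K$. As $K\to\infty$, entries with different $\lambda$ tend to zero by Abel summation. The other entries tend to $\int_2^3x^{a+a'}dx$, so the limit is positive definite.

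The sequences are bounded by $3^m$ on $[0,3K]$. The maximum $M$ in the statement thus satisfies
$$M^2\le\frac cK\sum_{2K<t\le 3K}\|\eta_t\|^2\le \frac{cM}K\sum_{2K<t\le 3K}\|\eta_t\|.\qquad\square$$

**Theorem 1.** *Under Assumptions 1 and 2, every node satisfies*
$$\|P_i\|+\|\mathcal P_{ii}\|\le c\,\tau_*^{2m-1}.$$

*Proof.* Let $J=\xi^*P_i\xi=u_0^*P_i^{-1}u_0$. By Lemma 2, it suffices to show that $\|u_0\|^2\le c\tau_*^{2m-1}J$ for every $\xi$.

*Step 1: spectral estimates.* Let $\phi_k$ be orthonormal eigenvectors of $I-\mathcal L$. For each node $j$,
$$N\sum_{k\ge2}\phi_k(j)^2\mu_k^{-2m}\le\tau_*^{2m}.$$
The diagonal bound in Assumption 2 gives $\mu_k\le2-2\delta$, so $|1-\mu_k|\le e^{-\delta\mu_k}$. By Cauchy–Schwarz, $|N(\mathcal L^t)_{jj'}-1|\le c(\tau_*/t)^{2m}$. We can therefore choose an integer $K\ge n$ with $K\asymp\tau_*$ such that Lemma 3 applies to the unit-circle eigenvalues of $A$ and
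$$\frac1{2N}\le(\mathcal L^t)_{jj'}\le\frac2N\qquad\text{for all }j,j'\text{ and }t\ge K.\tag{9}$$
For a sensor node $o$, put $\gamma(j)=\sum_{r=1}^{3K}r^{m-1}(\mathcal L^r)_{jo}$. Expansion in the eigenvectors gives
$$\sum_j\gamma(j)^2\le \frac{cK^{2m}}N+c\sum_{k\ge2}\phi_k(o)^2\mu_k^{-2m}\le\frac{cK^{2m}}N.\tag{10}$$

*Step 2: stable modes.* Let $\Pi$ be the spectral projector of $A$ for the unit circle. The matrices $A^r(I-\Pi)$ decay geometrically. Also, $u_t=P_{i_t}\xi_t$ is bounded in mean square by (6). Iterating (4) gives
$$(I-\Pi)u_t=\sum_{r\ge0}A^r(I-\Pi)Q\xi_{t+r}.$$
By Young's convolution inequality and (6),
$$\sum_{t\ge0}\mathbb E\|(I-\Pi)u_t\|^2\le cJ.\tag{11}$$
For $t\ge1$, the vector $u_t$ is $\mathcal F_{t-1}$-measurable, so
$$\mathbb E[1_{\{i_t=o\}}\|C_ou_t\|^2]=\mathbb E[l_{i_{t-1}o}\|C_ou_t\|^2].$$
Using $\nu_{jo}\ge l_{jo}$, (6) and (11), we obtain
$$\sum_{t\ge1}\mathbb E\big[1_{\{i_t=o\}}\|C_o\Pi u_t\|^2\big]\le cJ.\tag{12}$$

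*Step 3: unit-circle modes.* Put $\eta_t=C_oA^{-t}\Pi u_0$, a deterministic sequence. Equation (4) and the bound $\|A^{-r}\Pi\|\le cr^{m-1}$, $r\ge1$, yield
$$\|\eta_t\|\le\|C_o\Pi u_t\|+c\sum_{0\le r<t}(t-r)^{m-1}\|\xi_r\|.$$
Multiply by $1_{\{i_t=o\}}$, take expectations, and sum over $2K<t\le3K$. By (9), (12) and the Markov property,
$$\frac1{2N}\sum_{2K<t\le3K}\|\eta_t\|\le c\sqrt{KJ/N}+c\sum_{0\le r<3K}\mathbb E\big[\gamma_r(i_r)\|\xi_r\|\big],\tag{13}$$
where
$$\gamma_r(j)=\sum_{\max(2K,r)<t\le3K}(t-r)^{m-1}(\mathcal L^{t-r})_{jo}.$$
For $r\le K$, (9) gives $\gamma_r\le cK^m/N$. For $r>K$, we have $\gamma_r\le\gamma$, and (9) and (10) give $\mathbb E\gamma_r(i_r)^2\le cK^{2m}/N^2$.

By Cauchy–Schwarz, (6) and (3), the right side of (13) is at most $cK^{m+1/2}\sqrt J/N$. Lemma 3 then gives
$$\|C_oA^{-t}\Pi u_0\|\le cK^{m-1/2}\sqrt J,\qquad0\le t<n.$$
This holds for every sensor, and $(A^{-1},C)$ is observable. Hence $\|\Pi u_0\|^2\le cK^{2m-1}J$. Together with (11), this proves the theorem. $\square$

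### C. A Causal Cutoff Along the Walk

For the lower bound we need a signal that usually equals one, vanishes whenever the walk is near a sensor, and has a small $m$-th difference. It must be built from the past of the walk alone.

From now on, $(i_t)_{t\in\mathbb Z}$ is the stationary chain, so each $i_t$ is uniform. Its history $\mathcal F_t$ includes negative times. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1,\infty)$.

**Lemma 4.** *Let $\Theta$ be a smooth map between Euclidean spaces whose derivatives of orders $1,\dots,m$ are bounded by $c_0$. For every sequence $g$ and $1\le j\le m$,*
$$\|\nabla^j\Theta(g)_t\|\le c\max_{1\le a\le j}\|\nabla^ag_t\|^{j/a},$$
*where $c$ depends only on $c_0$ and $m$.*

*Proof.* Let $\Lambda=\max_{1\le a\le j}\|\nabla^ag_t\|^{1/a}$. Let $p$ be the polynomial of degree at most $j$ that interpolates $g$ at $t-j,\dots,t$.

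If $\Lambda\le1$, Newton's formula gives $\|p^{(a)}\|\le c\Lambda^a$ on $[t-j,t]$ for $1\le a\le j$. The chain rule then gives $\|(\Theta\circ p)^{(j)}\|\le c\Lambda^j$. The $j$-th difference is an average of this derivative.

If $\Lambda>1$, Newton's formula gives $\|g_{t-r}-g_t\|\le c\Lambda^j$ for $0\le r\le j$, and the Lipschitz bound on $\Theta$ suffices. $\square$

**Lemma 5.** *Let Assumption 2 hold, let $b\ge0$ be an integer, and let $0<\eta<1$. Suppose $\Phi$ maps the nodes to unit vectors of a Euclidean space, with*
$$\|\Phi(i)-\Phi(j)\|^2\le(4/\delta)2^{-b}\qquad\text{whenever }l_{ij}>0.$$
*Put $X_t=\Phi(i_t)$. There is a time-invariant rule, commuting with orthogonal maps, that produces a vector $G_t$ from $(X_r)_{r\le t}$ such that*
$$\|G_t-X_t\|\le\eta\ \text{ always},\qquad\|\nabla^jG_t\|_p\le c\,2^{-bj}\quad(1\le j\le m,\ 1\le p<\infty).$$
*The constant depends only on $m,p,\eta,\delta$.*

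*Proof.* We first bound the increments of $X$ by the forward–backward martingale decomposition of Lyons and Zheng, as used in [15]. Let $d(i)=\sum_jl_{ij}(\Phi(j)-\Phi(i))$, and put
$$M_t=X_t-X_{t-1}-d(i_{t-1}),\qquad M_t'=X_{t-1}-X_t-d(i_t).$$
The $M_t$ are martingale differences. By reversibility, so are the $M_t'$ in reversed time. Both are bounded by $c2^{-b/2}$, and
$$\sum_{t=1}^r(M_t-M_t')=2(X_r-X_0)+d(i_r)-d(i_0).$$
A sum of $r$ martingale differences in a Hilbert space, each of norm at most $\beta$, has norm at least $x$ with probability at most $2e^{-x^2/(2r\beta^2)}$ [16]. Therefore
$$\|X_t-X_{t-r}\|_p\le c\sqrt{r2^{-b}}.\tag{14}$$

For $0\le a\le b$, let $X^{(a)}$ be the result of applying to $X$, $m$ times, the moving average over the last $2^{b-a}$ values. Then $X^{(b)}=X$. The first difference of a moving average of length $r$ is a lag-$r$ difference divided by $r$. Hence
$$\|\nabla^jX_t^{(a)}\|\le2^{(a-b+1)j},\qquad1\le j\le m.\tag{15}$$
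For $a\ge1$, put $V^{(a)}=X^{(a)}-X^{(a-1)}$. By (14), $\|V_t^{(a)}\|_p\le c2^{-a/2}$ for every finite $p$.

We keep a correction $V^{(a)}$ only when it is unusually large. Let $\Theta(v)=\vartheta(\|v\|^2)v$ and $\eta_a=\eta2^{-a/4}/6$, and define
$$G_t=X_t^{(0)}+\sum_{a=1}^b\eta_a\Theta\big(V_t^{(a)}/\eta_a\big).$$
Since $\|\Theta(v)-v\|\le1$, we have $\|G_t-X_t\|\le\sum_a\eta_a\le\eta$.

The derivatives of $\Theta$ of orders $1,\dots,m$ are bounded independently of the dimension. By Lemma 4 and (15), the $j$-th difference of the $a$-th summand is always at most $c4^{am}2^{-bj}$ in norm. It vanishes unless $\|V_r^{(a)}\|>\eta_a/2$ for some $r\in[t-m,t]$.

By Markov's inequality with exponent $4p(2m+1)$, that event has probability at most $c2^{-ap(2m+1)}$. The $L^p$ norm of this difference is thus at most $c2^{-a}2^{-bj}$. Sum over $a$, and use (15) for $X^{(0)}$. $\square$

**Lemma 6.** *Let Assumptions 2 and 3 hold. Let $U$ be a nonempty set of at most $q$ nodes, and let $0<\epsilon<1$. If $\tau$ is sufficiently large, there is an $\mathcal F_t$-measurable process $f_t\in[0,1]$ such that*
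$$f_t=0\ \text{ whenever }i_t\in U,\qquad\Pr(f_t\ne1)\le\epsilon,\qquad\mathbb E|\nabla^mf_t|^2\le c\,\tau^{-2m}.$$
*The threshold for $\tau$ and the constant depend only on $m,\delta,q,\epsilon$.*

*Proof.* Put $r=\epsilon/(3q)$ and $\eta=r^2/6$.

If $N^{1/(2m)}>\delta r^2\tau/4$, take $f_t=1_{\{i_t\notin U\}}$. Then $\Pr(f_t\ne1)\le q/N\le c\tau^{-2m}$, and all three properties follow for large $\tau$. We may therefore assume
$$N^{1/(2m)}\le\delta r^2\tau/4.\tag{16}$$

*Step 1: spectral embedding.* We use one spectral embedding (see [14]) for each dyadic band. For $b\ge0$, let $E_b$ be the orthogonal projector onto the eigenvectors with $2^{-b}<\mu_k\le2^{1-b}$, and let $N_b$ be its rank. Empty bands are omitted.

By transitivity, $(E_b)_{ii}=N_b/N$, so $\Phi_b(i)=\sqrt{N/N_b}\,E_be_i$ is a unit vector. Moreover,
$$\sum_jl_{ij}\|\Phi_b(i)-\Phi_b(j)\|^2=\frac{2N}{N_b}\big[(I-\mathcal L)E_b\big]_{ii}\le4\cdot2^{-b}.$$
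Lemma 5 thus applies to $\Phi_b$ and produces a process $G_{b,t}$. For every $v\in\mathbb R^N$,
$$\frac1N\sum_{o=1}^N\langle v,\Phi_b(o)\rangle^2\le\frac{\|v\|^2}{N_b}.\tag{17}$$

Let $W=\sum_bN_b4^{mb}$, so that $W\ge\tau^{2m}$. The weights $w_b=N_b4^{mb}/W$ sum to one. For arbitrary nodes $i$ and $o$, define
$$\varrho(i,o)^2=\sum_bw_b\|\Phi_b(i)-\Phi_b(o)\|^2,\qquad g_t(o)=\sum_bw_b\langle G_{b,t},\Phi_b(o)\rangle.$$
The metric $\varrho$ is invariant under the symmetries of $\mathcal L$, and
$$\big|g_t(o)-1+\tfrac12\varrho(i_t,o)^2\big|\le\eta.\tag{18}$$

*Step 2: differences of $g$.* We claim that
$$\mathbb E|\nabla^jg_t(o)|^{2m/j}\le c/W,\qquad1\le j\le m.\tag{19}$$
A symmetry of $\mathcal L$ acts on $\mathbb R^N$ as an orthogonal map commuting with each $E_b$, and it preserves the law of the walk. The left side of (19) is therefore independent of $o$. It suffices to bound its average over $o$.

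Fix $j$ and put $\Lambda_b=2^{bj}\|\nabla^jG_{b,t}\|$. By Lemma 5, each moment of $\Lambda_b$ is bounded uniformly in $b$. If $j=m$, orthogonality of the bands and (17) give
$$\frac1N\sum_o|\nabla^mg_t(o)|^2\le\sum_b\frac{w_b^24^{-mb}\Lambda_b^2}{N_b}=\frac1W\sum_bw_b\Lambda_b^2.$$
Taking expectations proves (19) in this case.

For $j<m$ we interpolate in the manner of Hedberg [17]. Put
$$a_b(o)=w_b2^{bj}|\langle\nabla^jG_{b,t},\Phi_b(o)\rangle|,\qquad\alpha=\sum_bw_b\Lambda_b,\qquad\beta(o)^2=\sum_b4^{-mb}a_b(o)^2.$$
Then $a_b(o)\le\min\{\alpha,2^{mb}\beta(o)\}$. Splitting the sum over $b$ where these two bounds cross gives two geometric series, so
$$|\nabla^jg_t(o)|\le\sum_b2^{-bj}a_b(o)\le c\,\alpha^{1-j/m}\beta(o)^{j/m}.$$
By (17),
$$\frac1N\sum_o|\nabla^jg_t(o)|^{2m/j}\le\frac cW\,\alpha^{2m/j-2}\sum_bw_b\Lambda_b^2.$$
By Jensen's inequality, $\alpha$ and $\sum_bw_b\Lambda_b^2$ have bounded moments of every order. Cauchy–Schwarz now proves (19).

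*Step 3: small balls.* By Jensen's inequality and (16), adjacent nodes satisfy
$$\varrho(i,j)^2\le\frac4\delta\sum_bw_b2^{-b}\le\frac4\delta\Big(\frac NW\Big)^{1/(2m)}\le r^2.$$
Since $E_b\mathbf 1=0$, the average of $\varrho(i,o)^2$ over $i$ is $2$. Follow a path from $o$ to a node at $\varrho$-distance at least $\sqrt2$. For each integer $a\ge0$ with $3ar\le\sqrt2$, the path contains a node whose distance from $o$ lies in $[3ar,3ar+r]$.

The open balls of radius $r$ about these nodes are disjoint, and there are at least $1/(3r)$ of them. All balls of this radius have equal size. Thus
$$\Pr\big(\varrho(i_t,o)<r\big)\le3r.\tag{20}$$

*Step 4: the cutoff.* Choose a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1-2\eta]$ and to $0$ on $[1-\eta,\infty)$. Set
$$f_t=\prod_{o\in U}\theta(g_t(o)).$$
By (18), $f_t=0$ when $i_t\in U$. Also by (18), $f_t\ne1$ forces $\varrho(i_t,o)^2<6\eta=r^2$ for some $o\in U$. By (20), this has probability at most $3qr=\epsilon$. The last property follows from Lemma 4 and (19). $\square$

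### D. The Lower Bound

**Theorem 2.** *Under Assumptions 1–3, at least half of the nodes satisfy*
$$\|\mathcal P_{ii}\|\ge\|\mathcal P_{ii}^\omega\|\ge c^{-1}\tau^{2m-1}.$$

*Proof.* Since $\mathcal P_{ii}^\omega\ge Q$, we may assume that $\tau$ exceeds any given constant.

Let $U$ consist of the nodes within $m$ hops of a sensor. Each node has at most $1/\delta$ neighbors, itself included, so $|U|\le s\delta^{-m}$. Take $f_t$ from Lemma 6 with $\epsilon=1/(4m)$. For an integer $K\ge1$, to be chosen later, put
$$\varphi_t=\vartheta(1-t/K),\qquad\sigma_t=\varphi_tf_t.$$
Then $\varphi_t=1$ for $t\le0$, $\varphi_t=0$ for $t\ge K$, and $|\nabla^j\varphi_t|\le cK^{-j}$ for $0\le j\le m$.

*Step 1: a trajectory that avoids the sensors.* Let $\lambda$ be a unit-circle eigenvalue of $A$ with a Jordan block of size $m$, and put $H=I-\lambda^{-1}A$. Choose $h$ such that $H^mh=0$ and $\xi:=H^{m-1}h$ is a unit vector. For $t\ge-1$, define
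$$z_{t+1}=\lambda^{-t-1}\sum_{j=0}^{m-1}(\nabla^j\sigma_t)H^{m-1-j}h.$$
The identity $(\nabla-H)\sum_{j<m}\nabla^jH^{m-1-j}=\nabla^m-H^m$ gives
$$z_t-Az_{t+1}=-\lambda^{-t}(\nabla^m\sigma_t)h,\qquad t\ge0.\tag{21}$$
The vector $z_{t+1}$ is $\mathcal F_t$-measurable and vanishes for $t\ge K+m$.

If $S_{i_t}\ne0$, then $i_t$ is within one hop of a sensor. In that case $i_{t-m+1},\dots,i_t\in U$, so $z_{t+1}=0$. Hence $S_{i_t}z_{t+1}=0$ always.

The event $\mathcal B=\{f_{-m}=\dots=f_{-1}=1\}$ belongs to $\mathcal F_0$ and has probability at least $3/4$. On it, $z_0=\xi$.

*Step 2: duality.* Start the process $\xi_t$ of Section III-A from $\xi$ at node $i_0$, and write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_0]$. By (5),
$$\xi_t^*Az_{t+1}=\mathbb E[\xi_{t+1}^*z_{t+1}\mid\mathcal F_t].$$
Telescoping and (21) give, on $\mathcal B$,
$$1=\xi^*z_0=-\sum_{t=0}^{K+m}\lambda^{-t}\,\mathbb E_0\big[(\xi_t^*h)\nabla^m\sigma_t\big].$$
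Write $\sigma=\varphi-\varphi\chi$ with $\chi=1-f$. The sequence $\varphi$ is deterministic, so its contribution is bounded through (7). The other contribution is bounded through (6). We obtain
$$1\le c\|\mathcal P^\omega_{i_0i_0}\|^{1/2}K^{1/2-m}+c\|P_{i_0}\|^{1/2}\Big(\mathbb E_0\sum_{t=0}^{K+m}|\nabla^m(\varphi\chi)_t|^2\Big)^{1/2}.\tag{22}$$

*Step 3: the second term is small.* On $\mathcal B$, we have $\nabla^j\chi_{-1}=0$ for $0\le j<m$, so $\nabla^j\chi_t=\sum_{r=0}^t\nabla^{j+1}\chi_r$. Repeated use of Cauchy–Schwarz gives
$$\sum_{t=0}^{K+m}|\nabla^j\chi_t|^2\le cK^{2(m-j)}\,\Xi,\qquad\text{where }\ \Xi=\sum_{t=0}^{K+m}|\nabla^mf_t|^2.$$
By the Leibniz rule
$$\nabla^m(\varphi\chi)_t=\sum_{j=0}^m\binom mj(\nabla^j\chi_t)(\nabla^{m-j}\varphi_{t-j}),$$
the sum in (22) is at most $c\,\Xi$.

Lemma 6 gives $\mathbb E\Xi\le cK\tau^{-2m}$. By Markov's inequality, $\mathbb E_0\Xi\le4\mathbb E\Xi$ with probability at least $3/4$. Theorem 1 gives $\|P_{i_0}\|\le c\tau^{2m-1}$. Therefore, with probability at least $1/2$,
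$$1\le c\|\mathcal P^\omega_{i_0i_0}\|^{1/2}K^{1/2-m}+c\sqrt{K/\tau}.$$
Choose $K\asymp\tau$ so that the last term is at most $1/2$. Since $i_0$ is uniform, the theorem follows. $\square$

**Remark 1.** The reported covariance controls $\mathbb E\|\xi_t\|^2$, whereas the real error involves only $\|\mathbb E\xi_t\|^2$. A lower bound on $P_i$ alone would therefore not bound the real error. The splitting in (22) closes this gap by making the main part of the test trajectory deterministic.

## IV. Applications to Distributed Filtering

### A. Exact Order of the Steady-State Error

Let $\mathrm{MSE}=N^{-1}\operatorname{tr}\mathcal P$ be the average real mean-square error.

**Theorem 3.** *Under Assumptions 1–3,*
$$\mathrm{MSE}\asymp\max_i\operatorname{tr}\mathcal P_{ii}\asymp\frac1N\sum_i\operatorname{tr}P_i\asymp\max_i\operatorname{tr}P_i\asymp\Big(\sum_{k\ge2}\mu_k^{-2m}\Big)^{1-\frac1{2m}}.$$
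*The constants depend only on $A$, $Q$, the sensor models and $\delta$.*

*Proof.* The upper bounds follow from Theorem 1 with $\tau_*=\tau$. The lower bounds follow from Theorem 2 and the inequality $\mathcal P_{ii}\le cP_i$ of Lemma 2. $\square$

**Remark 2.** Predicting the plant $t$ steps ahead has an error of order $t^{2m-1}$. A typical node thus performs as if its newest data were $\tau$ steps old.

**Remark 3.** In [1], ICF outperformed CIDF in an experiment with sparse sensors, and tuning the measurement gains was proposed. Under Assumptions 1–3, time-invariant gains of at least one change the MSE by a bounded factor only, even when they grow with $N$. The same holds for relocating the sensors. A fixed number $L$ of fusion steps is covered by replacing $(\mathcal L,\delta)$ with $(\mathcal L^L,\delta^L)$, and the constants then depend on $L$.

### B. Comparison with Measurement Forwarding

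Let $D$ be the diameter of the graph. Suppose that each node forwards the newest measurement it holds from each sensor. Each message then holds only $s$ measurements, and every measurement reaches every node within $D$ steps.

A node can run the centralized Kalman filter on the delayed data and predict forward. Since $\|A^t\|\le ct^{m-1}$ for $t\ge1$, the resulting error satisfies $\mathrm{MSE}_{\rm fw}\le cD^{2m-1}$.

**Theorem 4.** *Under Assumptions 1–3, $\mathrm{MSE}\ge c^{-1}D^{4m-2}$. In particular,*
$$\mathrm{MSE}\ge c^{-1}(\mathrm{MSE}_{\rm fw})^2.$$

*Proof.* By Theorem 3, it suffices to show that $D^{4m}\le c\tau^{2m}$. Let $V(r)$ be the number of nodes within graph distance $r$ of a given node.

Among the numbers $r=D8^{-j}\ge1$, $j=0,1,\dots$, choose one that minimizes $V(r)/r^{4m}$. Comparison with $j=0$ gives
$$N/V(r)\ge(D/r)^{4m}.\tag{23}$$
If $r<8$, the claim follows from (23) and (3). Otherwise minimality also gives $V(r/8)\ge8^{-4m}V(r)$.

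Extend a pair of nodes at distance $D$ to a maximal set of nodes with mutual distances at least $r$. Its size $k$ satisfies $k\ge2$ and $k\ge N/V(r)$. For each node $a$ of this set, put
$$\psi_a(i)=\max\{r/4-\operatorname{dist}(i,a),0\}.$$
These functions have disjoint supports, and no edge joins two of the supports. Moreover,
$$\psi_a^T(I-\mathcal L)\psi_a\le V(r),\qquad\|\psi_a\|^2\ge(r/8)^2V(r/8).$$
The min–max principle gives $\mu_k\le8^{4m+2}r^{-2}$. By (23),
$$\tau^{2m}\ge(k-1)\mu_k^{-2m}\ge c^{-1}\frac N{V(r)}r^{4m}\ge c^{-1}D^{4m}.\qquad\square$$

### C. The Critical Dimension of Grids

**Corollary 1.** *Let Assumption 1 hold. Consider the $d$-dimensional torus or grid with side $\ell\ge3$ and $N=\ell^d$ nodes. Give each edge the weight $1/(2d+1)$, put the remaining weight on the diagonal, and let $\nu$ satisfy Assumption 2. Then, with constants that also depend on $d$,*
$$\mathrm{MSE}\asymp\frac1N\sum_i\operatorname{tr}P_i\asymp\begin{cases}N^{(4m-2)/d},&d<4m,\\(N\log N)^{1-1/(2m)},&d=4m,\\N^{1-1/(2m)},&d>4m.\end{cases}$$

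*Proof.* On the torus, the eigenvalues of $I-\mathcal L$ are
$$\frac2{2d+1}\sum_{a=1}^d\Big(1-\cos\frac{2\pi k_a}\ell\Big)\asymp\frac{\|k\|^2}{\ell^2},\qquad k\in\mathbb Z^d\cap(-\ell/2,\ell/2]^d.$$
Hence $\tau^{2m}\asymp\ell^{4m}\sum_{r=1}^\ell r^{d-1-4m}$, and Theorem 3 applies.

For the grid, fold the torus of side $2\ell$ by applying $a\mapsto\min\{a,2\ell-1-a\}$ to each coordinate $a\in\{0,\dots,2\ell-1\}$. This map is $2^d$-to-one and sends the torus walk to the grid walk. Place a copy of each sensor at each of its preimages, and lift the ratios $\nu_{ij}/l_{ij}$ to the torus edges and loops.

The lifted matrices $P_i$ solve the torus HCREs. The processes $\xi_t$ on the two networks then have the same law, so the blocks $\mathcal P^\omega_{ii}$ agree by (7). Theorems 1 and 2 on the torus, together with Lemma 2 on the grid, give the result. $\square$

## V. Examples

The table lists the orders proved above for a random-walk plant ($m=1$) and for the constant-velocity model simulated in [1] ($m=2$). In the last row, $\mu_2$ is bounded below, so $\tau^{2m}\asymp N$ and $D\asymp\log N$.

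| Network | MSE, $m=1$ | MSE, $m=2$ | Forwarding bound, $m=2$ |
|---|---|---|---|
| Ring or line | $N^2$ | $N^6$ | $N^3$ |
| Planar grid | $N$ | $N^3$ | $N^{3/2}$ |
| Grid, $d=3$ | $N^{2/3}$ | $N^2$ | $N$ |
| Grid, $d=4$ | $(N\log N)^{1/2}$ | $N^{3/2}$ | $N^{3/4}$ |
| Grid, $d=8$ | $N^{1/2}$ | $(N\log N)^{3/4}$ | $N^{3/8}$ |
| Vertex-transitive expander | $N^{1/2}$ | $N^{3/4}$ | $(\log N)^3$ |

The constant in Theorem 2 must depend on the weight floor. To see this, take two nodes with $A=Q=C_1=R_1=1$, $C_2=0$, $\nu=\mathcal L$ and $l_{12}=l_{21}=\epsilon\le1/2$. With $Y_i=1/P_i$, equation (1) gives
$$\frac{Y_2^2}{1-Y_2}=\epsilon(1+Y_1-Y_2)\ge\epsilon(1-Y_2).$$
Thus $P_2\le1+\epsilon^{-1/2}$, and $P_1\le3$ since $S_1\ge1/2$. The constant in Lemma 2 does not involve $\delta$, so the real error is $O(\epsilon^{-1/2})$. In contrast, $\tau=1/(2\epsilon)$.

## VI. Conclusion

We considered invertible plants with unit spectral radius, a fixed and collectively observable set of sensors, and symmetric vertex-transitive weights with a positive floor. In this setting one spectral sum determines the order of both the HCRE solution and the real filtering error. Amplifying the measurement information leaves this order unchanged, and the error is at least of the order of the square of the forwarding error.

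The upper bound holds without transitivity, but a matching formula for irregular networks is not obtained here. Exponentially unstable plants, nonsymmetric weights and a number of sensors that grows with the network also remain to be treated.
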